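\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\Hc}{\boldsymbol{H}^{\mathbf{curl}}_0(\Omega)}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tin}{\mathcal{T}_{\mathrm{in}}}
\newcommand{\F}{\mathfrak{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title[An instance optimal adaptive multiharmonic method]{An instance optimal adaptive multiharmonic finite element method for time-periodic eddy current problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

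\begin{document}

\begin{abstract}
We construct an adaptive multiharmonic edge element method that chooses the Fourier modes and a separate bisection mesh for each of them, and we prove its instance optimality. Two problems are covered: the time-periodic eddy current equation with a strongly monotone Lipschitz material law, and the unconstrained distributed optimal control problem for the linear equation. The domain is a Lipschitz polyhedron with connected boundary, the data are divergence-free, the conductivity is piecewise constant, and the conductor either fills the domain or lies in its interior. For exact discrete solves and a sufficiently small marking parameter, the error of every iterate is bounded by a constant times the best error attainable with any modes and any bisection meshes having a fixed fraction of its number of elements. There is no coarsening, no regularity or saturation assumption, and no oscillation term. The constants are independent of the frequency, the magnitude of the conductivity and the cost parameter. The result counts elements, not arithmetic operations.
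\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

We study adaptivity in space and frequency for time-periodic eddy current problems and their optimal control. The multiharmonic finite element method expands the solution into a Fourier series in time and approximates the coefficients by finite elements. For nonlinear eddy currents it was used in \cite{YB} and analyzed in \cite{BLS}. Parameter-robust solvers for the control problem are given in \cite{KL}. Functional error majorants for the linear forward and control problems were derived by Wolfmayr \cite{W23}, which is our starting point.

A stated aim of this line of a posteriori analysis is an \emph{adaptive multiharmonic finite element method}, in which each mode has its own mesh and the modes are also chosen adaptively, see \cite{LRW15,LRW16,W20}. Separate meshes are natural, since the skin depth of the $k$-th mode is proportional to $k^{-1/2}$. To our knowledge, no convergence or optimality theorem for such a method has been published.

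Optimal rates of adaptive finite elements for elliptic problems go back to \cite{BDD,Ste07}; see \cite{ZCSWX} for Maxwell's equations at a fixed frequency. Instance optimality without coarsening was proved in \cite{DKS} for the two-dimensional Poisson problem and the sum of error and oscillation. For linear parabolic problems, adaptive wavelet methods converge with optimal rates \cite{SS}, also in the periodic case \cite{KSU}. The recent paper \cite{FGN} treats instance optimality for the residual estimator of a space-time method for the heat equation with a coarsening step. The quasi-orthogonality needed for nonsymmetric problems was established in \cite{Fei} and, for nonlinear operators, in \cite{FN}.

Residual estimators for $\bs H(\curl)$ problems, including robustness in the coefficients, are studied in \cite{Sch,CN,Li}. Our estimator uses local problems on vertex patches \cite{MNS}, posed in auxiliary $H^1$ spaces as in \cite{LZ}. Oscillation for rough data is discussed in \cite{CDN,KV}. Capturing a fixed part of the residual with few new unknowns is the principle of the wavelet method in \cite{GHS}. Separate meshes for the coefficients of an expansion also occur in stochastic Galerkin methods \cite{BPR,BEV}, in the latter work with marking over several levels.

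Two difficulties are particular to the multiharmonic method. First, every estimate must be uniform in $k$. Thus one faces infinitely many singularly perturbed $\bs H(\curl)$ problems, whose lower-order term may vanish in the air. A bounded number of bisections per step cannot reduce their errors uniformly (Remark~\ref{rem:depth}). Second, a nonlinear law couples all modes. The residual of one mode is then not piecewise polynomial on the mesh of that mode, and infinitely many unused modes have nonzero residuals.

We address both by marking bisection trees of arbitrary depth, on which the elementwise means of local residual representatives carry a fixed part of the estimator. Let $\#\F$ be the total number of elements in a family $\F$ of meshes, one for each mode, and let $V(\F)$ be the corresponding discrete space. Under the assumptions of sections~\ref{sec:model} and~\ref{sec:disc}, and for a sufficiently small marking parameter, the exact Galerkin solutions of our algorithm satisfy
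\[
\|\bs y-\bs y^\ell\|_X\le C\inf\big\{\|\bs y-\bs v\|_X:\ \bs v\in V(\F),\ \#\F\le \#\F^\ell/C\big\}\qquad\text{for all }\ell
\]
in the space-time energy norm (Theorem~\ref{thm:opt}). The constant is independent of the data, the frequency, the magnitude of the conductivity and the cost parameter. We also obtain a two-sided a posteriori estimate with a guaranteed lower bound (Theorem~\ref{thm:apost}) and linear convergence for every marking parameter (Theorem~\ref{thm:lin}), with the same uniformity.

Sections~\ref{sec:model}--\ref{sec:weak} introduce the problems, the spaces and the variational formulations, and section~\ref{sec:disc} the discretization. Section~\ref{sec:dec} provides decompositions that are stable for all modes. The estimator is analyzed in section~\ref{sec:apost} and the adaptive method in section~\ref{sec:afem}. Section~\ref{sec:concl} lists open questions.

\section{Model problems}
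\label{sec:model}

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary $\Gamma$. Let $T$ be the period, $\omega=2\pi/T$ and $Q=\Omega\times(0,T)$. The conductor $\Omega_\sigma$ is either $\Omega$ or a finite union of Lipschitz polyhedra whose closures are disjoint and contained in $\Omega$. The conductivity is piecewise constant, with $0<\underline\sigma\le\sigma\le\overline\sigma$ in $\Omega_\sigma$ and $\sigma=0$ elsewhere.

The \emph{forward problem} is
\begin{equation}\label{eq:fwd}
\sigma\partial_t\bs y+\curl\bs H(\bs x,t,\curl\bs y)=\bs u\ \text{ in }Q,\qquad
\bs y\times\bs n=0\ \text{ on }\Gamma\times(0,T),\qquad \bs y(0)=\bs y(T).
\end{equation}
The law $\bs H$ is measurable in $(\bs x,t)$, and we suppress these arguments. We assume $\bs H(0)=0$ and
\begin{equation}\label{eq:law}
(\bs H(\bs b)-\bs H(\bs b'))\cdot(\bs b-\bs b')\ge\nu|\bs b-\bs b'|^2,\qquad
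|\bs H(\bs b)-\bs H(\bs b')|\le\Lambda\nu|\bs b-\bs b'|
\end{equation}
for all $\bs b,\bs b'\in\mathbb R^3$, where $\Lambda\ge1$ and $\nu=\nu(\bs x)$ is measurable with $1\le\nu\le\overline\nu$. The lower bound $1$ is a normalization, achieved by dividing the equation by a constant. The source is $\bs u=\curl\bs g$ with an arbitrary $\bs g\in\bs L^2(Q)$.

Since $\Gamma$ is connected, the curl-free fields in $\Hc$ are exactly those in $\nabla H^1_0(\Omega)$, and the Friedrichs inequality $\|\bs v\|_{\bs L^2}\le C_F\|\curl\bs v\|_{\bs L^2}$ holds on their $\bs L^2$-orthogonal complement in $\Hc$. In particular, every weakly divergence-free $\bs u\in\bs L^2(Q)$ is an admissible source.

The \emph{optimal control problem} is that of \cite{W23}, with air regions allowed and no gauge imposed:
\begin{equation}\label{eq:ocp}
\min_{\bs y,\bs u}\ \frac12\|\bs y-\bs y_d\|_{\bs L^2(Q)}^2+\frac\alpha2\|\bs u\|_{\bs L^2(Q)}^2
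\quad\text{subject to \eqref{eq:fwd} with }\bs H(\bs b)=\nu\bs b .
\end{equation}
Here $\alpha>0$, $\Lambda=1$, and $\bs y_d\in\bs L^2(Q)$ is weakly divergence-free. With $\beta=\alpha^{-1/2}$ and $\bs u=-\beta\bs q$, the optimality system reads
\begin{equation}\label{eq:kkt}
\sigma\partial_t\bs y+\curl(\nu\curl\bs y)+\beta\bs q=0,\qquad
-\sigma\partial_t\bs q+\curl(\nu\curl\bs q)-\beta\bs y=-\beta\bs y_d,
\end{equation}
with the boundary and periodicity conditions of \eqref{eq:fwd} for both unknowns. For the forward problem we put $\beta=0$.

\section{Fourier space setting}
\label{sec:fourier}

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, unless another domain is given as an index. We expand in the real orthonormal Fourier basis of $L^2(0,T)$. Thus $\bs v_k=(\bs v_k^c,\bs v_k^s)$ consists of the coefficients of $\sqrt{2/T}\cos(k\omega t)$ and $\sqrt{2/T}\sin(k\omega t)$ for $k\ge1$, and $\bs v_0$ is a single coefficient. Define $\bs v^\perp$ by $(\bs v^\perp)_0=0$ and $(\bs v^\perp)_k=(\bs v_k^s,-\bs v_k^c)$, and let
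\[
(\bs y,\bs v)_{1/2}=\sum_{k\ge1}k\omega(\sigma\bs y_k,\bs v_k).
\]
Then $(\sigma\partial_t\bs y,\bs v)_Q=(\bs y^\perp,\bs v)_{1/2}$ for trigonometric polynomials.

\begin{definition}
Put $\gamma_k=k\omega\sigma+\beta$ and
\[
\en{\bs v}_\gamma^2=(\nu\curl\bs v,\curl\bs v)+(\gamma\bs v,\bs v),\qquad
\|\bs v\|_X^2=\sum_{k\ge0}\en{\bs v_k}_{\gamma_k}^2 .
\]
For the forward problem, $X$ is the completion of the trigonometric polynomials with coefficients in $\Hc$, modulo those of norm zero. For the control problem, $X$ consists of pairs of such functions, with the product norm.
\end{definition}

The quotient replaces the gauge condition, and it is trivial if $\beta>0$. The map $\bs v\mapsto\bs v^\perp$ is a skew-adjoint contraction for each of the forms $(\nu\curl\cdot,\curl\cdot)_Q$, $(\cdot,\cdot)_Q$ and $(\cdot,\cdot)_{1/2}$, and an isometry for the last one.

For $r\in X'$ and a subspace $V\subset X$, we write $\|r\|_{V'}$ for the norm of $r|_V$. The restriction of $r$ to the $k$-th mode is $r_k$, and $\|r\|_{X'}^2$ is the sum of the squared norms of the $r_k$.

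\section{Weak space-time variational formulations}
\label{sec:weak}

For the forward problem, let
\[
\langle A\bs y,\bs v\rangle=(\bs y^\perp,\bs v)_{1/2}+(\bs H(\curl\bs y),\curl\bs v)_Q,\qquad F(\bs v)=(\bs g,\curl\bs v)_Q .
\]
For \eqref{eq:kkt}, let $F(\bs v,\bs v')=-\beta(\bs y_d,\bs v')_Q$ and
\begin{align*}
\langle A(\bs y,\bs q),(\bs v,\bs v')\rangle={}&(\nu\curl\bs y,\curl\bs v)_Q+(\nu\curl\bs q,\curl\bs v')_Q\\
&+(\bs y^\perp,\bs v)_{1/2}-(\bs q^\perp,\bs v')_{1/2}+\beta(\bs q,\bs v)_Q-\beta(\bs y,\bs v')_Q .
\end{align*}
We define, respectively,
\[
S\bs y=(1+\Lambda)\bs y+\bs y^\perp\qquad\text{and}\qquad
S(\bs y,\bs q)=(\bs y+\bs y^\perp+\bs q,\ \bs q-\bs q^\perp-\bs y).
\]
Test functions of this kind are known, see \cite{KL,W23} and, for nonlinear parabolic equations, \cite{Fon}.

\begin{lemma}\label{lem:mono}
In both cases $\|S\|\le C_S:=2+\Lambda$, and for all $\bs\eta,\bs\eta'\in X$,
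\begin{equation}\label{eq:mono}
\|A\bs\eta-A\bs\eta'\|_{X'}\le\Lambda\|\bs\eta-\bs\eta'\|_X,\qquad
\langle A\bs\eta-A\bs\eta',S(\bs\eta-\bs\eta')\rangle\ge\|\bs\eta-\bs\eta'\|_X^2 .
\end{equation}
\end{lemma}

\begin{proof}
The upper bounds follow from the triangle and Cauchy--Schwarz inequalities. For the forward problem, let $\bs e=\bs\eta-\bs\eta'$. The time term equals $(\bs e,\bs e)_{1/2}$. By \eqref{eq:law}, the other term is at least $((1+\Lambda)-\Lambda)(\nu\curl\bs e,\curl\bs e)_Q$. For the control problem $A$ is linear, and expanding gives
\[
\langle A(\bs y,\bs q),S(\bs y,\bs q)\rangle=\|(\bs y,\bs q)\|_X^2+\big[(\bs y^\perp,\bs q)_{1/2}+(\bs q^\perp,\bs y)_{1/2}\big]+\beta\big[(\bs q,\bs y^\perp)_Q+(\bs y,\bs q^\perp)_Q\big].
\]
Both brackets vanish by skew-adjointness.
\end{proof}

Let $V\subset X$ be closed with $SV\subset V$. Since $(S\bs v,\bs v)_X\ge\|\bs v\|_X^2$, the map $S$ is an isomorphism of $V$. The operator $S^*A$ is Lipschitz continuous and strongly monotone. By Zarantonello's theorem, there is a unique element of $V$ at which the residual $F-A(\cdot)$ vanishes on $V$. For $V=X$ this is the weak solution.

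In the control case, let $(\delta\bs y,\delta\bs u)$ satisfy the weak state equation. Testing the second equation of \eqref{eq:kkt} with $\delta\bs y$ gives $(\bs y-\bs y_d,\delta\bs y)_Q+\alpha(\bs u,\delta\bs u)_Q=0$. Hence the weak solution is the minimizer of \eqref{eq:ocp}.

From now on both problems are treated together. We denote the weak solution by $\bs y\in X$, also when it is a pair, and the solution in $V$ by $\bs y_V$. For $\bs\eta\in V$, \eqref{eq:mono} gives
\begin{equation}\label{eq:res}
\Lambda^{-1}\|F-A\bs\eta\|_{V'}\le\|\bs y_V-\bs\eta\|_X\le C_S\|F-A\bs\eta\|_{V'} .
\end{equation}
Moreover, $\|\bs y-\bs y_V\|_X^2\le\langle A\bs y-A\bs y_V,S(\bs y-\bs\eta)\rangle$, so that
\begin{equation}\label{eq:cea}
\|\bs y-\bs y_V\|_X\le C_0\inf_{\bs\eta\in V}\|\bs y-\bs\eta\|_X,\qquad C_0=\Lambda C_S .
\end{equation}

\section{Discretization}
\label{sec:disc}

Let $\Tin$ be a conforming tetrahedral mesh of $\Omega$ on whose elements $\sigma$ is constant and which satisfies the matching condition of \cite{Ste08}. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. These meshes are uniformly shape regular. We write $h_K=|K|^{1/3}$, and $\operatorname{gen}K$ is the number of bisections that produce $K$.

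\emph{Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\Omega_\sigma$, $\Tin$, $\overline\nu$, $\Lambda$ and $\overline\sigma/\underline\sigma$.} We call such constants \emph{uniform}. Any further dependence is shown by an index or stated.

\subsection{Meshes}
The coarsest common refinement $\T\vee\T'$ of two meshes is conforming \cite{Ste07,DKS}. So is their finest common coarsening $\T\wedge\T'$. Indeed, let $K\in\T$ and $K'\in\T'$ belong to $\T\wedge\T'$. Then $K'$ is a union of elements of $\T$. Hence $K\cap K'$ is a convex union of subsimplices of $K$, that is, one subsimplex or empty. The same holds for $K'$. Counting bisections gives
\begin{equation}\label{eq:modular}
\#(\T\vee\T')+\#(\T\wedge\T')=\#\T+\#\T' .
\end{equation}
A \emph{call} for $K\in\T$ replaces $\T$ by its coarsest conforming refinement in which $K$ is bisected. We use two results of \cite[sections 5 and 6]{Ste08}, which extend \cite{BDD}.
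\begin{itemize}
\item[(M1)] Every simplex $K'$ created by a call for $K$ satisfies $\operatorname{gen}K'\le\operatorname{gen}K+1$ and $\operatorname{dist}(K',K)\lesssim h_{K'}$.
\item[(M2)] If $\T$ arises from $\Tin$ by $n$ calls, then $\#\T-\#\Tin\lesssim n$.
\end{itemize}

For a vertex $a$ of $\T$, let $\lambda_a$ be its hat function and $\Omega_a$ its patch. A \emph{partition} $\PP$ of $\Omega_a$ is obtained from $\T|_{\Omega_a}$ by finitely many bisections, and need not be conforming. Let $\operatorname{cl}\PP$ be the restriction to $\Omega_a$ of the coarsest mesh in $\mathbb T$ that refines $\T$ and $\PP$. Then $\#\operatorname{cl}\PP\lesssim\#\PP$.

To see this, consider the bisection forest of $\PP$ rooted in $\T|_{\Omega_a}$. It has fewer than $2\#\PP$ nodes, its roots have comparable size, and $\operatorname{cl}\PP$ is reached by calls for its nodes. Suppose the call for $K$ creates $K'\subset\Omega_a$. By (M1), $K$ or one of its ancestors in the forest has size $\simeq h_{K'}$ and distance $\lesssim h_{K'}$ from $K'$. Each node is related in this way to boundedly many $K'$, which proves the bound.

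Put $\PP^0=\operatorname{cl}\PP$. Let $\PP^{j+1}$ be obtained by applying three generations of bisection to every element of $\PP^j$, and then $\operatorname{cl}$. Each such step at least halves the local mesh size, and
\begin{equation}\label{eq:sweeps}
\#\PP^j\le C^{j+1}\#\PP\qquad\text{with a uniform }C .
\end{equation}

\subsection{Multiharmonic spaces}
Let $V(\T)\subset\Hc$ be the lowest-order N\'ed\'elec space \cite{Ned}. We adjoin to $\mathbb T$ a coarsest element $\emptyset$, with $V(\emptyset)=\{0\}$ and $\#\emptyset=0$.

\begin{definition}
A \emph{family} is a sequence $\F=(\T_k)_{k\ge0}$ in $\mathbb T\cup\{\emptyset\}$ with $\#\F:=\sum_k\#\T_k<\infty$. The mode $k$ is \emph{active} if $\T_k\ne\emptyset$. The space $V(\F)\subset X$ consists of the functions whose coefficients of mode $k$ all lie in $V(\T_k)$, for every $k$. Its best approximation error is $E(\F)=\min_{\bs v\in V(\F)}\|\bs y-\bs v\|_X$.
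\end{definition}

Refinement, $\vee$ and $\wedge$ are understood mode by mode, and \eqref{eq:modular} holds for families. The spaces $V(\F)$ are $S$-invariant, their union is dense in $X$, and $\dim V(\F)\lesssim\#\F$. The residual $r=F-A\bs y_{V(\F)}$ has the following two properties:
\begin{equation}\label{eq:orth}
r=0\text{ on }V(\F),\qquad r_k=0\text{ on coefficients in }\nabla H_0^1(\Omega)\text{ if $k$ is inactive}.
\end{equation}
The second one holds because an inactive $r_k$ involves only the curl of the test function or, in the control case, only the divergence-free field $\bs y_d$.

\subsection{Interpolation}
A field $\bs d\in\Hc$ that is piecewise affine on $\T$ has a unique expansion
\begin{equation}\label{eq:basis}
\bs d=\sum_{(b,c)}d_{bc}\lambda_b\nabla\lambda_c,\qquad \|\bs d\|_K^2\simeq h_K\sum_{b,c\in K}|d_{bc}|^2 ,
\end{equation}
where $(b,c)$ runs over the ordered pairs spanning an edge not contained in $\Gamma$. Its edge interpolant $I\bs d\in V(\T)$ satisfies $\curl I\bs d=\curl\bs d$, $\|I\bs d\|_K\lesssim\|\bs d\|_K$ and $\|\bs d-I\bs d\|_K\lesssim h_K\|\nabla\bs d\|_K$.

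We also use a Cl\'ement operator $J$ \cite{Cle}, applied componentwise to vector fields. For each vertex $b\notin\Gamma$, choose a simplex $K_b\ni b$ that is an element of $\T$ or a descendant of comparable size. We require $K_b\subset\overline\Omega_\sigma$ whenever $b\in\overline\Omega_\sigma$, and take $K_b\in\T$ unless stated otherwise. The nodal value $(J\varphi)(b)$ is the value at $b$ of the $L^2(K_b)$-projection of $\varphi$ onto affine functions. Nodal values on $\Gamma$ are zero.

The usual stability and approximation estimates hold on $\Omega$. They also hold on $\Omega_\sigma$, where $J\varphi$ depends only on $\varphi|_{\Omega_\sigma}$. Since $\gamma_k\simeq\beta+k\omega\underline\sigma\,1_{\Omega_\sigma}$, we obtain for $\varphi\in H_0^1(\Omega)$ and $\zeta\in\{1,\gamma_k\}$ that
\begin{equation}\label{eq:clement}
\|\zeta^{1/2}J\varphi\|\lesssim\|\zeta^{1/2}\varphi\|,\qquad
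\|\zeta^{1/2}h^{-1}(\varphi-J\varphi)\|+\|\zeta^{1/2}\nabla J\varphi\|\lesssim\|\zeta^{1/2}\nabla\varphi\| .
\end{equation}

Suppose that $\varphi$ vanishes outside a patch $\Omega_a$ of a coarser mesh. Then we may also set $(J\varphi)(b)=0$ wherever $\lambda_a(b)=0$, so that $J\varphi$ vanishes outside $\Omega_a$. The estimates \eqref{eq:clement} persist. Indeed, every coarse element containing such a $b$ has a face through $b$ on which $\varphi=0$. So the scaled Friedrichs inequality holds on the fine patch of $b$ and on its conducting part, both of which are connected through faces.

\section{Decompositions that are stable for all modes}
\label{sec:dec}

In this section $\gamma$ is any of the weights $\gamma_k$. We use the following regular decomposition, see \cite{HP} and also \cite{PZ}. On a bounded Lipschitz domain $D$, every $\bs v\in\bs H^{\mathbf{curl}}(D)$ can be written as $\bs z+\nabla\varphi$ with $\bs z\in\bs H^1(D)$, $\varphi\in H^1(D)$ and
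\begin{equation}\label{eq:HP}
\|\bs z\|_D\le C_D\|\bs v\|_D,\qquad\|\bs z\|_{\bs H^1(D)}\le C_D(\|\bs v\|_D+\|\curl\bs v\|_D).
\end{equation}
If $\bs v$ has zero tangential trace, then $\bs z$ and $\varphi$ can be chosen with zero trace.

\begin{lemma}\label{lem:reg}
Every $\bs v\in\Hc$ can be written as $\bs Z+\nabla\Phi$ with $\bs Z\in\bs H_0^1(\Omega)$, $\Phi\in H_0^1(\Omega)$ and
\[
\|\nabla\bs Z\|\lesssim\|\curl\bs v\|,\qquad\|\gamma^{1/2}\bs Z\|+\|\gamma^{1/2}\nabla\Phi\|\lesssim\|\gamma^{1/2}\bs v\| .
\]
\end{lemma}

\begin{proof}
Subtract from $\bs v$ its $\bs L^2$-projection onto $\nabla H_0^1(\Omega)$, and apply \eqref{eq:HP} and the Friedrichs inequality. This gives $\bs v=\bs Z_0+\nabla\Phi_0$ with zero traces, $\|\bs Z_0\|\lesssim\|\bs v\|$ and $\|\bs Z_0\|_{\bs H^1}\lesssim\|\curl\bs v\|$. If $\Omega_\sigma=\Omega$, we are done.

Otherwise, subtract from $\bs v|_{\Omega_\sigma}$ its projection onto $\nabla H^1(\Omega_\sigma)$. The $\bs L^2$-norm of the difference is at most $\min\{\|\bs v\|_{\Omega_\sigma},\|\bs Z_0\|_{\Omega_\sigma}\}$. Hence \eqref{eq:HP}, applied on each component, gives $\bs v=\bs Z_\sigma+\nabla\Phi_\sigma$ in $\Omega_\sigma$ with
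\[
\|\bs Z_\sigma\|_{\Omega_\sigma}\lesssim\|\bs v\|_{\Omega_\sigma},\qquad\|\bs Z_\sigma\|_{\bs H^1(\Omega_\sigma)}\lesssim\|\curl\bs v\| .
\]
In $\Omega_\sigma$ we have $\bs Z_0-\bs Z_\sigma=\nabla\chi$, where $\chi$ has mean zero on each component. Stein's extension \cite{Stein} is bounded in $H^1$ and $H^2$ simultaneously. Combined with a cutoff, it yields $\chi\in H_0^2(\Omega)$ with $\|\chi\|_{H^1}\lesssim\|\bs v\|$ and $\|\chi\|_{H^2}\lesssim\|\curl\bs v\|$. Put $\bs Z=\bs Z_0-\nabla\chi$ and $\Phi=\Phi_0+\chi$. Then $\bs Z=\bs Z_\sigma$ in $\Omega_\sigma$, so $\|\bs Z\|_D\lesssim\|\bs v\|_D$ for both $D=\Omega$ and $D=\Omega_\sigma$. This proves the claim.
\end{proof}

The next lemma is a weighted form of the discrete decomposition of \cite{HX}.

\begin{lemma}\label{lem:dreg}
Let $\T^*\in\mathbb T$ have mesh size $h_*$, and let $\bs v\in V(\T^*)$. Then $\bs v=\bs z_*+\nabla\varphi_*+\bs d$, where $\bs z_*\in\bs H_0^1(\Omega)$, $\varphi_*\in H^1_0(\Omega)$ and $\bs d\in\Hc$ are piecewise affine on $\T^*$, and
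\[
\|\nabla\bs z_*\|+\|h_*^{-1}\bs d\|+\|\gamma^{1/2}\bs z_*\|+\|\gamma^{1/2}\nabla\varphi_*\|+\|\gamma^{1/2}\bs d\|\lesssim\en{\bs v}_\gamma .
\]
\end{lemma}

\begin{proof}
Take $\bs Z,\Phi$ from Lemma~\ref{lem:reg}, and put $\bs z_*=J_*\bs Z$ and $\varphi_*=J_*\Phi$ with the Cl\'ement operator of $\T^*$. All bounds except that for $h_*^{-1}\bs d$ follow from \eqref{eq:clement}.

On each element $\nabla\bs v$ is skew-symmetric, so that $\nabla^2\Phi=-\operatorname{sym}\nabla\bs Z$ there. Thus $\Phi$ is piecewise $H^2$ and continuous. The Bramble--Hilbert lemma gives $|(\Phi-J_*\Phi)(b)|\lesssim h_{K_b}^{1/2}\|\nabla\bs Z\|_{K_b}$ at the vertices $b\notin\Gamma$. Comparing $J_*\Phi$ with the Lagrange interpolant of $\Phi$, we find $\|h_*^{-1}\nabla(\Phi-J_*\Phi)\|\lesssim\|\nabla\bs Z\|$. Since $\bs d=(\bs Z-J_*\bs Z)+\nabla(\Phi-J_*\Phi)$, the last bound follows.
\end{proof}

As a consequence, the common part of two good families is again good. This plays a role similar to the lower diamond estimate of \cite{DKS}.

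\begin{lemma}\label{lem:meet}
For all families $\F$ and $\F'$, we have $E(\F\wedge\F')\lesssim E(\F)+E(\F')$.
\end{lemma}

\begin{proof}
We work with one Fourier coefficient. It suffices to find, for $\bs v\in V(\T)$ and $\bs v'\in V(\T')$, a field $\bs v''\in V(\T\wedge\T')$ with $\en{\bs v-\bs v''}_\gamma\lesssim\en{\bs v-\bs v'}_\gamma$. If one of the meshes is $\emptyset$, take $\bs v''=0$.

Otherwise let $\T^*=\T\vee\T'$, and decompose $\bs v-\bs v'=\bs z_*+\nabla\varphi_*+\bs d$ by Lemma~\ref{lem:dreg}. Define $J$ on $\T$ with $K_b\in\T^*$ at all vertices $b$ of elements of $\T\cap\T^*$. This is allowed, because the two meshes have comparable size at such vertices. Then $J\bs z_*=\bs z_*$ and $J\varphi_*=\varphi_*$ on the elements of $\T\cap\T^*$.

In the expansion \eqref{eq:basis} of $\bs d$ on $\T^*$, keep only the edges of elements of $\T\cap\T^*$, and replace the hat functions by those of $\T$. The resulting field $\hat{\bs d}$ equals $\bs d$ on the elements of $\T\cap\T^*$. If a retained edge belongs to $K\in\T$, it also belongs to an element of $\T^*$ inside $K$ of comparable size. Hence $\|\hat{\bs d}\|_K\lesssim\|\bs d\|_K$ for all $K\in\T$. By \eqref{eq:clement} and an inverse estimate, the field
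\[
\hat{\bs v}=I(J\bs z_*+\nabla J\varphi_*+\hat{\bs d})\in V(\T)
\]
satisfies $\en{\hat{\bs v}}_\gamma\lesssim\en{\bs v-\bs v'}_\gamma$. It equals $\bs v-\bs v'$ on the elements of $\T\cap\T^*$.

Put $\bs v''=\bs v-\hat{\bs v}\in V(\T)$. An element of $\T\wedge\T'$ that is not in $\T$ belongs to $\T'$ and is a union of elements of $\T\cap\T^*$. On it we have $\bs v''=\bs v'$. Therefore $\bs v''\in V(\T\wedge\T')$.
\end{proof}

\section{A posteriori error estimates}
\label{sec:apost}

Fix a family $\F$ and let $r=F-A\bs y_{V(\F)}$. The patches of mode $k$ are those of $\T_k$, or those of $\Tin$ if $k$ is inactive. For such a patch, let $Y_a$ be the space of pairs $\xi=(\bs z,\varphi)\in\bs H_0^1(\Omega)\times H_0^1(\Omega)$ that vanish outside $\Omega_a$. With $\gamma=\gamma_k$, put
\[
B\xi=\bs z+\nabla\varphi,\qquad G\xi=(\nabla\bs z,\ \gamma^{1/2}\bs z,\ \gamma^{1/2}\nabla\varphi)\in L^2(\Omega_a)^{15}.
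\]
Since $\|\curl\bs z\|\le\|\nabla\bs z\|$ and each element lies in four patches,
\begin{equation}\label{eq:overlap}
\en{B\xi}_\gamma^2\le2\overline\nu\|G\xi\|^2,\qquad
\en{\textstyle\sum_aB\xi_a}_\gamma^2\le8\overline\nu\sum_a\|G\xi_a\|^2 .
\end{equation}
Let $P_a$ be the $L^2$-orthogonal projection onto the closure of $GY_a$.

\begin{definition}
For each coefficient of mode $k$, the \emph{local representative} of the residual is the element $w_{k,a}$ of the range of $P_a$ with
\begin{equation}\label{eq:local}
(w_{k,a},G\xi)=r_k(B\xi)\qquad\text{for all }\xi\in Y_a .
\end{equation}
We collect all of them in $w$. The quantity $\|w\|^2$ is the sum of their squared $L^2$-norms over all modes, coefficients and patches.

A \emph{selection} $\M$ is a finite set of pairs $(k,a)$, each with a partition $\PP_{k,a}$ of its patch. Its size is $|\M|=\sum\#\PP_{k,a}$. The orthogonal projection $\Pi_\M$ replaces $w_{k,a}$ by its elementwise means on $\PP_{k,a}$ if $(k,a)$ is selected, and by zero otherwise.
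\end{definition}

Problem \eqref{eq:local} splits into three scalar reaction-diffusion problems and one diffusion problem on the patch. By \eqref{eq:overlap} and duality,
\begin{equation}\label{eq:eff}
\|w\|\le\sqrt{8\overline\nu}\,\|r\|_{X'} .
\end{equation}
The next lemma says that whatever a refinement captures of the residual is also seen by a selection of comparable size, up to a small error.

\begin{lemma}\label{lem:drel}
For every $\delta>0$ there is a constant $C_\delta$, otherwise uniform, such that for every refinement $\F^*$ of $\F$ there is a selection $\M$ with
\[
|\M|\le C_\delta(\#\F^*-\#\F),\qquad\|r\|_{V(\F^*)'}\le C_\delta\|\Pi_\M w\|+\delta\|r\|_{X'} .
\]
\end{lemma}

\begin{proof}
The selection will depend only on the meshes and on $\delta$. It therefore suffices to treat one coefficient of one mode with meshes $\T\ne\T^*$, and then to take the $\ell^2$-sum. We drop the index $k$, and $\|r\|_*$ denotes the norm dual to $\en{\cdot}_\gamma$. Let $h$ be the mesh size of $\T$, or of $\Tin$ if $\T=\emptyset$. The parameters $\varepsilon\in(0,1)$ and $n\in\mathbb N$ are fixed at the end.

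\emph{Step 1: the selection.}
Let $U$ be the union of the elements of $\T$ that touch an element of $\T\setminus\T^*$, and let $U=\overline\Omega$ if $\T=\emptyset$. Select all vertices $a$ of elements that touch $U$. Let $\PP_a$ be obtained from $\T^*|_{\Omega_a}$ by $3n$ generations of bisection. Shape regularity gives $|\M|\lesssim8^n(\#\T^*-\#\T)$.

\emph{Step 2: removal of the coarse part.}
Let $\bs v\in V(\T^*)$ with $\en{\bs v}_\gamma=1$, and write $\bs v=\bs z_*+\nabla\varphi_*+\bs d$ as in Lemma~\ref{lem:dreg}. Split the expansion \eqref{eq:basis} on $\T^*$ as $\bs d=\bs d_0+\bs d_1$, where $\bs d_0$ contains the edges whose adjacent elements all belong to $\T\cap\T^*$. With the operators $I,J$ of $\T$, put
\[
\bs v_0=I(J\bs z_*+\bs d_0)\in V(\T).
\]
If $\T=\emptyset$, we set $J=0$ and $\bs d_0=\bs v_0=0$. In both cases $\en{\bs v_0}_\gamma\lesssim1$, the fields $\bs z_*-J\bs z_*$ and $\bs d_1$ vanish outside $U$, and
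\begin{equation}\label{eq:curls}
\curl(\bs v-\bs v_0)=\curl(\bs z_*-J\bs z_*+\bs d_1).
\end{equation}

\emph{Step 3: smoothing of $\bs d_1$ without enlarging supports.}
Let $\lambda_c^*$ be a hat function of $\T^*$ and $h_c$ the mesh size at $c$. Extend $\lambda_c^*$ to $\mathbb R^3$ with a Lipschitz bound $L_c\simeq h_c^{-1}$. Let $\mu_c$ be the mollification of $\max\{\lambda_c^*-\varepsilon,0\}$ with radius $\varepsilon/(2L_c)$. Then $\mu_c$ vanishes near every zero of $\lambda_c^*$, and in $\Omega$
\[
|\lambda_c^*-\mu_c|\le2\varepsilon,\qquad|\nabla\mu_c|\lesssim h_c^{-1},\qquad|\nabla^j\mu_c|\le C_\varepsilon h_c^{-j}\quad(j=2,3).
\]
On each $K\in\T^*$, we have $\nabla\mu_c=\nabla\lambda_c^*$ outside a layer along $\partial K$ of volume $\lesssim\varepsilon|K|$. Consider the identity
\[
\lambda_b^*\nabla\lambda_c^*=\lambda_b^*\nabla\mu_c+\nabla\big(\lambda_b^*(\lambda_c^*-\mu_c)\big)-(\lambda_c^*-\mu_c)\nabla\lambda_b^* .
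\]
Each term vanishes on the elements that do not contain both $b$ and $c$. If the edge $bc$ is not contained in $\Gamma$, then $\lambda_b^*$ or $\lambda_c^*$ vanishes on each boundary face. Hence $\lambda_b^*\nabla\mu_c\in\bs H_0^1(\Omega)$ and $\lambda_b^*(\lambda_c^*-\mu_c)\in H_0^1(\Omega)$.

Summing the three terms with the coefficients of $\bs d_1$, we obtain $\bs d_1=\bs z_1+\nabla\varphi_1+\bs\rho$. All three fields vanish outside $U$. By \eqref{eq:basis}, for $K\in\T^*$,
\begin{equation}\label{eq:smooth}
\|\bs\rho\|_K+h_K\|\curl\bs\rho\|_K\lesssim\varepsilon^{1/2}\|\bs d\|_K,\qquad
\sum_{j=0}^2h_K^j\|\nabla^j\bs z_1\|_K\le C_\varepsilon\|\bs d\|_K .
\end{equation}
In particular, $\en{\bs\rho}_\gamma\lesssim\varepsilon^{1/2}$.

\emph{Step 4: localization.}
Put $\bs z=\bs z_*-J\bs z_*+\bs z_1$. By \eqref{eq:curls}, there is $\varphi\in H_0^1(\Omega)$ with
\[
\bs v-\bs v_0=\bs z+\nabla\varphi+\bs\rho .
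\]
If $\T\ne\emptyset$, let $\varphi^\circ=\varphi-J\varphi$. On an element outside $U$, the field $\nabla\varphi$ is a curl-free N\'ed\'elec polynomial, so $\varphi$ is affine there. Hence $\varphi^\circ$ vanishes on all elements that do not touch $U$. If $\T=\emptyset$, let $\varphi^\circ=0$. In both cases \eqref{eq:orth} gives $r(\bs v)=r(\bs z+\nabla\varphi^\circ)+r(\bs\rho)$.

Lemma~\ref{lem:dreg}, \eqref{eq:clement} and \eqref{eq:smooth}, with the Friedrichs inequality in $H^1_0(\Omega)$ if $\T=\emptyset$, give
\begin{equation}\label{eq:zbounds}
\|h^{-1}\bs z\|+\|\nabla\bs z\|+\|\gamma^{1/2}\bs z\|+\|\gamma^{1/2}h^{-1}\varphi^\circ\|+\|\gamma^{1/2}\nabla\varphi^\circ\|\le C_\varepsilon .
\end{equation}
Let $\xi_a=\lambda_a(\bs z,\varphi^\circ)\in Y_a$, which is zero unless $a$ is selected. Then
\begin{equation}\label{eq:split}
r(\bs v)=\sum_a(w_a,G\xi_a)+r(\bs\rho),\qquad\sum_a\|G\xi_a\|^2\le C_\varepsilon .
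\end{equation}

\emph{Step 5: approximation by elementwise means.}
If $\T\neq\emptyset$, let $\bs\psi=\nabla\varphi^\circ+\bs\rho$, and otherwise let $\bs\psi=0$. Define
\[
f_a=\big(\nabla(\lambda_a\bs z),\ \gamma^{1/2}\lambda_a\bs z,\ \gamma^{1/2}(\lambda_a\bs\psi+\varphi^\circ\nabla\lambda_a)\big).
\]
Then $\sum_a\|G\xi_a-f_a\|^2\le\|\gamma^{1/2}\bs\rho\|^2\lesssim\varepsilon$. On $K\in\T^*$, the field $\bs z-\bs z_1$ is affine, and so is $\bs\psi+\bs z_1$ if $\T\ne\emptyset$. Inverse estimates, \eqref{eq:smooth} and $h_K|\nabla\lambda_a|\lesssim1$ therefore yield
\[
h_K\|\nabla f_a\|_K\le C_\varepsilon\Big(\|\nabla\bs z\|_K+h_K^{-1}\|\bs d\|_K+\gamma|_K^{1/2}\big(\|\bs z\|_K+\|\bs\psi\|_K+\|\bs d\|_K+\|\nabla\varphi^\circ\|_K\big)\Big).
\]
By \eqref{eq:zbounds} and Lemma~\ref{lem:dreg}, the squares of the right-hand sides sum to at most $C_\varepsilon$. By the Poincar\'e inequality on the elements of $\PP_a$, the collection $G\xi=(G\xi_a)_a$ satisfies
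\[
\|G\xi-\Pi_\M G\xi\|\le C\varepsilon^{1/2}+C_\varepsilon2^{-n}
\]
with a uniform $C$. Inserting this in \eqref{eq:split} and using \eqref{eq:eff}, we get
\[
r(\bs v)\le C_\varepsilon\|\Pi_\M w\|+(C\varepsilon^{1/2}+C_\varepsilon2^{-n})\|r\|_* .
\]
Choose first $\varepsilon$ and then $n$ so that the factor in front of $\|r\|_*$ is at most $\delta$.
\end{proof}

\begin{theorem}\label{thm:apost}
For both model problems and every family $\F$,
\[
\frac{1}{\Lambda\sqrt{8\overline\nu}}\,\|w\|\le\|\bs y-\bs y_{V(\F)}\|_X\lesssim\|w\|,\qquad\text{and}\qquad\|w\|\simeq\|r\|_{X'} .
\]
\end{theorem}

\begin{proof}
By density, there is a refinement $\F^*$ with $\|r\|_{V(\F^*)'}\ge\frac34\|r\|_{X'}$. Lemma~\ref{lem:drel} with $\delta=\frac14$ gives $\|r\|_{X'}\lesssim\|w\|$. Now use \eqref{eq:eff} and \eqref{eq:res} with $V=X$.
\end{proof}

We also need a converse to Lemma~\ref{lem:drel}: what the elementwise means see can be captured by edge elements after boundedly many refinements. The next lemma provides the test functions. It is related to the uniform saturation property of \cite{Ste05}, but measures the error relative to the data.

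\begin{lemma}\label{lem:sat}
There is a uniform $m_0$ with the following property. Let $f\in L^2(\Omega_a)^{15}$ be piecewise constant on a partition $\PP$ of $\Omega_a$, and let $m\ge m_0$. Then there are $\xi\in Y_a$ and a lowest-order N\'ed\'elec field $\bs v\in\Hc$ on $\PP^{m^2+m}$, vanishing outside $\Omega_a$, such that
\[
\|G\xi\|\le\|f\|,\qquad\|P_af-G\xi\|+\en{B\xi-\bs v}_\gamma\lesssim m^{-1/2}\|f\| .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=2^{-m}$. Let $Y^i\subset Y_a$ consist of the pairs that are piecewise affine on $\PP^{im}$, and let $P^i$ be the orthogonal projection onto $GY^i$. We first show that for every $\xi=(\bs z,\varphi)\in Y_a$ there is $\xi'\in Y^{i+1}$ with
\begin{equation}\label{eq:fortin}
\|G\xi'\|\lesssim\|G\xi\|,\qquad|(f',G(\xi-\xi'))|\lesssim\varepsilon^{1/2}\|f'\|\,\|G\xi\|
\end{equation}
for all $f'$ that are piecewise affine on $\PP^{im}$.

Let $J$ be the support-preserving Cl\'ement operator for $\PP^{(i+1)m}$, and let $h'$ be the mesh size of this partition. For $K\in\PP^{im}$, let $b_K$ be the product of its barycentric coordinates. Define $\bs z''|_K$ as the Lagrange interpolant on $\PP^{(i+1)m}$ of $b_K\bs p_K$. Here the affine field $\bs p_K$ is chosen such that $\bs z-J\bs z-\bs z''$ is orthogonal to all affine fields on $K$. This is possible for $m\ge m_0$, because $(b_K\bs p,\bs p)_K\gtrsim\|\bs p\|_K^2$ for affine $\bs p$, while the interpolation error of $b_K\bs p$ is $\lesssim\varepsilon^2\|\bs p\|_K$. The field $\bs z''$ vanishes on $\partial K$, and
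\[
\|\bs z''\|_K+h_K\|\nabla\bs z''\|_K\lesssim\|\bs z-J\bs z\|_K\le\varepsilon h_K\|(\bs z-J\bs z)/h'\|_K .
\]
By \eqref{eq:clement}, $\|\nabla\bs z''\|\lesssim\varepsilon\|\nabla\bs z\|$ and $\|\gamma^{1/2}\bs z''\|\lesssim\|\gamma^{1/2}\bs z\|$. So $\xi'=(J\bs z+\bs z'',J\varphi)$ satisfies the first bound in \eqref{eq:fortin}.

In the second bound, the middle component of $G$ contributes zero, since $\gamma$ is constant on $K$. For affine $\bs p$ and $e\in H^1(K)$, integration by parts and the multiplicative trace inequality give
\[
|(\bs p,\nabla e)_K|\lesssim\|\bs p\|_K\Big(h_K^{-1}\|e\|_K+\big(h_K^{-1}\|e\|_K\|\nabla e\|_K\big)^{1/2}\Big)
\lesssim\varepsilon^{1/2}\|\bs p\|_K\big(\|e/h'\|_K+\|\nabla e\|_K\big).
\]
Apply this to the components of $\bs z-J\bs z$ and to $\gamma^{1/2}(\varphi-J\varphi)$. Together with \eqref{eq:clement} and the bound for $\nabla\bs z''$, this proves \eqref{eq:fortin}.

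Now take $f'=f-P^if$. Then $\|f'\|\le\|f\|$ and $(f',G\xi')=(P^{i+1}f-P^if,G\xi')$. Taking the supremum over $\xi$, we obtain
\begin{equation}\label{eq:step}
\|P_af-P^if\|\lesssim\|P^{i+1}f-P^if\|+\varepsilon^{1/2}\|f\| .
\end{equation}
The increments $P^{i+1}f-P^if$ are mutually orthogonal. So one of those with $0\le i<m$ has norm at most $m^{-1/2}\|f\|$. The left-hand side of \eqref{eq:step} is nonincreasing in $i$, whence $\|P_af-P^mf\|\lesssim m^{-1/2}\|f\|$.

Choose $\xi=(\bs z,\varphi)\in Y^m$ with $G\xi=P^mf$. Put $\bs v=I\bs z+\nabla\varphi$, with edge interpolation on $\PP^{m^2+m}$. Then $B\xi-\bs v=\bs z-I\bs z$ is curl-free, and $\|\bs z-I\bs z\|_K\lesssim\varepsilon h_K\|\nabla\bs z\|_K\lesssim\varepsilon\|\bs z\|_K$ for $K\in\PP^{m^2}$. Hence $\en{B\xi-\bs v}_\gamma\lesssim\varepsilon\|f\|$.
\end{proof}

\section{The adaptive multiharmonic finite element method}
\label{sec:afem}

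The marking step is D\"orfler's criterion \cite{Dor}, applied to selections. It decides at once which modes are activated, where each mesh is refined, and how deeply.

\begin{algorithm}\label{alg}
Fix $\theta\in(0,1)$ and let $\F^0=(\emptyset,\emptyset,\dots)$. For $\ell=0,1,2,\dots$ do the following.
\begin{enumerate}
\item \emph{Solve.} Compute $\bs y^\ell=\bs y_{V(\F^\ell)}$. Let $r^\ell=F-A\bs y^\ell$, and let $w$ be the collection of its local representatives. Stop if $r^\ell=0$.
\item \emph{Estimate.} Compute an approximation $\tilde w$ with $\|w-\tilde w\|\le\frac\theta2\|\tilde w\|$. It has finitely many nonzero entries, each piecewise constant on a partition of its patch.
\item \emph{Mark.} Find a selection $\M^\ell$ of minimal size with $\|\Pi_{\M^\ell}\tilde w\|\ge\theta\|\tilde w\|$.
\item \emph{Refine.} Let $\F^{\ell,j}$ be the coarsest refinement of $\F^\ell$ whose $k$-th mesh refines $\PP_{k,a}^j$ for every $(k,a)\in\M^\ell$. Put $\F^{\ell+1}=\F^{\ell,j}$ for the smallest $j\ge0$ with
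\begin{equation}\label{eq:accept}
\|r^\ell\|_{V(\F^{\ell,j})'}\ge\frac{\theta}{6\sqrt{\overline\nu}}\,\|\tilde w\| .
\end{equation}
\end{enumerate}
\end{algorithm}

If the algorithm stops, we continue the sequences as constants. We write $e_\ell=\|\bs y-\bs y^\ell\|_X$. By \eqref{eq:cea},
\begin{equation}\label{eq:qmono}
e_j\le C_0e_i\qquad\text{for }j\ge i .
\end{equation}

\begin{remark}\label{rem:real}
Steps (2)--(4) involve only linear symmetric problems that are decoupled in $k$. Step (2) is finite if $r^\ell\ne0$ and integrals of the data and of $\bs H(\curl\bs y^\ell)$ can be evaluated.

Indeed, put $\bs R=\bs g-\bs H(\curl\bs y^\ell)$, or $\bs R=\beta^{1/2}\bs y_d$ in the control case. If no mode above $N$ is active, these modes contribute at most $8\overline\nu(\|\bs R\|_Q^2-\sum_{k\le N}\|\bs R_k\|^2)$ to $\|w\|^2$. This is the analogue of the remainder term in \cite{W23}. For each of the finitely many other patches, $w_{k,a}=P_af$ with a field $f\in L^2$ that is read off from the residual. Let $\bar f$ be the elementwise mean of $f$ on a partition $\PP$. The proof of Lemma~\ref{lem:sat} shows that the local Galerkin approximation $P^mf$ has error at most $\|f-\bar f\|+Cm^{-1/2}\|f\|$. Thus any absolute tolerance can be met, and halving it repeatedly leads to the required relative accuracy.

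Step (3) is a knapsack problem on a finite forest and can be solved by dynamic programming. The norm in \eqref{eq:accept} is obtained from one solve with the Gram matrix of $\en{\cdot}_{\gamma_k}$ for each active coefficient.
\end{remark}

\subsection{Linear convergence}

\begin{theorem}\label{thm:lin}
For both model problems and every $\theta\in(0,1)$, step (4) ends with $j\le j_\theta$, and
\[
e_{\ell+n}\le C_\theta\,q_\theta^{\,n}\,e_\ell\qquad\text{for all }\ell,n\ge0 .
\]
The constants $j_\theta$, $C_\theta$ and $q_\theta<1$ depend on $\theta$ and are otherwise uniform.
\end{theorem}

\begin{proof}
Let $f=\Pi_{\M^\ell}\tilde w$. By steps (2) and (3),
\[
(w,f)\ge\|f\|^2-\tfrac\theta2\|\tilde w\|\,\|f\|\ge\tfrac\theta2\|\tilde w\|\,\|f\| .
\]
Apply Lemma~\ref{lem:sat} to every selected entry of $f$. Summing the fields $B\xi$ and $\bs v$ over the patches of each coefficient gives functions $\bs\eta\in X$ and $\bs v\in V(\F^{\ell,m^2+m})$. By \eqref{eq:overlap} and the finite overlap of the patches,
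\[
\|\bs\eta\|_X\le\sqrt{8\overline\nu}\,\|f\|,\qquad\|\bs\eta-\bs v\|_X\lesssim m^{-1/2}\|f\| .
\]
Each $w_{k,a}$ lies in the range of $P_a$, so \eqref{eq:local} gives $|r^\ell(\bs\eta)-(w,f)|\lesssim m^{-1/2}\|w\|\,\|f\|$. Also $\|r^\ell\|_{X'}\simeq\|w\|\simeq\|\tilde w\|$ by Theorem~\ref{thm:apost}. Consequently,
\[
\frac{r^\ell(\bs v)}{\|\bs v\|_X}\ge\frac{\theta/2-Cm^{-1/2}}{\sqrt{8\overline\nu}+Cm^{-1/2}}\,\|\tilde w\|
\]
with a uniform $C$, once the numerator is positive. Since $2\sqrt8<6$, condition \eqref{eq:accept} holds for $j=m^2+m$ with some $m=m_\theta$.

It remains to pass from \eqref{eq:accept} to linear convergence. This could be done with the quasi-orthogonality of \cite{FN}; we give a short direct argument. We may assume $e_{\ell+n}>0$ and $n\ge1$. For $\ell\le i<j\le\ell+n$, the estimates \eqref{eq:res}, \eqref{eq:accept}, Theorem~\ref{thm:apost} and \eqref{eq:qmono} give
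\[
\|\bs y^j-\bs y^i\|_X\ge\Lambda^{-1}\|r^i\|_{V(\F^{j})'}\gtrsim\theta e_i\gtrsim\theta e_{\ell+n} .
\]
For $\ell\le i,j\le\ell+n$, put $t_{ij}=r^i(S(\bs y^j-\bs y^\ell))$. Galerkin orthogonality shows that $t_{ij}=0$ for $j\le i$. For $j>i$, it shows with \eqref{eq:mono} that
\[
t_{ij}=\langle A\bs y^j-A\bs y^i,S(\bs y^j-\bs y^i)\rangle\gtrsim\theta^2e_{\ell+n}^2 .
\]
By Hilbert's inequality \cite{HLP}, the matrix with entries $1/(j-i)$ and zero diagonal has norm at most $\pi$ on $\ell^2$. The same then holds for sequences with values in a Hilbert space. Since $\sum_{i<j}1/(j-i)\gtrsim n\log(n+1)$, we obtain
\[
\theta^2e_{\ell+n}^2\,n\log(n+1)\lesssim\sum_{i\ne j}\frac{t_{ij}}{j-i}
\le\pi\Big(\sum_i\|r^i\|_{X'}^2\Big)^{1/2}\Big(\sum_j\|S(\bs y^j-\bs y^\ell)\|_X^2\Big)^{1/2}\lesssim n\,e_\ell^2 .
\]
Hence there is $n_\theta$ with $e_{\ell+n_\theta}\le e_\ell/2$ for all $\ell$. Iterating this and using \eqref{eq:qmono} completes the proof.
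\end{proof}

\begin{remark}\label{rem:depth}
Refinement of unbounded depth is necessary for Theorem~\ref{thm:lin}. Take $\sigma=1$ and $\bs H(\bs b)=\bs b$. Let the only nonzero coefficient of $\bs g$ be a fixed $\bs g_1^c\in\bs L^2(\Omega)$ with $\curl\bs g_1^c\notin\bs L^2(\Omega)$, which models for example a surface current. Then $\omega^{1/2}\|F\|_{X'}\to\infty$ as $\omega\to\infty$. Otherwise, passing to the limit would give $|(\bs g_1^c,\curl\bs v)|\le C\|\bs v\|$ for all $\bs v\in\Hc$.

On the other hand, $\omega^{1/2}\|F\|_{V(\F)'}$ stays bounded when the first mode is inactive or has a mesh of bounded generation. By \eqref{eq:res}, the relative error on such families tends to $1$. So no method that starts from $\Tin$ and adds boundedly many generations per step converges linearly with constants independent of $\omega$.
\end{remark}

\subsection{Instance optimality}

\begin{theorem}\label{thm:opt}
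Let the assumptions of sections~\ref{sec:model} and~\ref{sec:disc} hold. Apply Algorithm~\ref{alg} to the forward problem \eqref{eq:fwd} or to the optimality system \eqref{eq:kkt}. There is $\theta_*>0$ such that for every $\theta\in(0,\theta_*]$ there is a constant $C$ with
\begin{equation}\label{eq:opt}
\|\bs y-\bs y^\ell\|_X\le C\,E(\F)\qquad\text{for all $\ell\ge0$ and all families $\F$ with }C\,\#\F\le\#\F^\ell .
\end{equation}
The number $\theta_*$ depends only on $\Omega$, $\Omega_\sigma$, $\Tin$, $\overline\nu$, $\Lambda$ and $\overline\sigma/\underline\sigma$, and $C$ depends in addition on $\theta$. Neither depends on $\omega$, on the magnitude of $\sigma$, on $\alpha$, or on the data $\bs g$ and $\bs y_d$.
\end{theorem}

\begin{proof}
For $\varepsilon>0$, let $N(\varepsilon)=\min\{\#\F:E(\F)\le\varepsilon\}$. This function is finite and nonincreasing. Put $\kappa=1/(2C_0)$.

\emph{Step 1: the size of one selection.}
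Let $e_\ell>0$. Choose $\F'$ with $E(\F')\le\kappa e_\ell$ and $\#\F'=N(\kappa e_\ell)$, and put $\F^*=\F^\ell\vee\F'$. By \eqref{eq:cea}, the Galerkin solution on $\F^*$ has error at most $e_\ell/2$. Its distance from $\bs y^\ell$ is therefore at least $e_\ell/2$, and \eqref{eq:res} gives
\[
\|r^\ell\|_{V(\F^*)'}\ge\frac{e_\ell}{2C_S}\ge\kappa\|r^\ell\|_{X'} .
\]
Lemma~\ref{lem:drel} with $\delta=\kappa/2$ and \eqref{eq:eff} provide a selection $\M$ and a uniform $c_1\in(0,1]$ with
\[
|\M|\lesssim\#\F^*-\#\F^\ell,\qquad\|\Pi_\M w\|\ge c_1\|w\| .
\]
Put $\theta_*=c_1/2$. For $\theta\le\theta_*$,
\[
\|\Pi_\M\tilde w\|\ge\big(c_1(1-\tfrac\theta2)-\tfrac\theta2\big)\|\tilde w\|\ge(c_1-\theta)\|\tilde w\|\ge\theta\|\tilde w\| .
\]
Thus $|\M^\ell|\le|\M|$ by minimality. Lemma~\ref{lem:meet} gives $E(\F^\ell\wedge\F')\le C_1e_\ell$ with a uniform $C_1$, so that $\#(\F^\ell\wedge\F')\ge N(C_1e_\ell)$. By \eqref{eq:modular},
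\begin{equation}\label{eq:count}
|\M^\ell|\lesssim\#\F^*-\#\F^\ell=\#\F'-\#(\F^\ell\wedge\F')\le N(\kappa e_\ell)-N(C_1e_\ell).
\end{equation}

\emph{Step 2: summation.}
The claim is trivial for the index $0$ and for indices with zero error. So let $L\ge1$ and $e_L>0$. By \eqref{eq:sweeps} and Theorem~\ref{thm:lin}, the passage from $\F^\ell$ to $\F^{\ell+1}$ takes at most $C_\theta|\M^\ell|$ calls. It activates at most $|\M^\ell|$ modes, each at the price of $\#\Tin$ elements. Applying (M2) to each mode, we get
\[
\#\F^L\le C_\theta\sum_{\ell=0}^{L-1}|\M^\ell| .
\]
By Theorem~\ref{thm:lin}, there is $n=n_\theta\ge1$ such that $C_1e_{\ell+n}\le\kappa e_\ell$ for all $\ell$. Then $N(\kappa e_\ell)\le N(C_1e_{\ell+n})$ for $\ell+n<L$. In the sum of \eqref{eq:count} over $\ell<L$, all positive terms except the last $n$ are thus absorbed by negative ones. By \eqref{eq:qmono}, each remaining term is at most $N(\kappa e_L/C_0)$. Hence
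\[
0<\#\F^L\le C_2\,N(\kappa e_L/C_0),
\]
where $C_2$ depends on $\theta$ and is otherwise uniform.

If $2C_2\#\F\le\#\F^L$, then $\#\F<N(\kappa e_L/C_0)$, and therefore $E(\F)>\kappa e_L/C_0$. This proves \eqref{eq:opt} with $C=\max\{2C_2,C_0/\kappa\}$.
\end{proof}

The competitors in \eqref{eq:opt} include every classical multiharmonic discretization with one mesh from $\mathbb T$ and any truncation index. The theorem also shows that the time variable costs nothing in the rate if the modes decay fast enough.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:opt}, let $s>0$ and $\tau=2/(2s+1)$. Suppose that for all integers $k,n\ge0$ the $k$-th mode of $\bs y$ can be approximated in $\en{\cdot}_{\gamma_k}$ with error at most $a_k(n+1)^{-s}$ using at most $n$ elements, where $a=(a_k)\in\ell^\tau$. Then
\[
\|\bs y-\bs y^\ell\|_X\le C^{1+s}\|a\|_{\ell^\tau}(\#\F^\ell)^{-s}\qquad\text{whenever }\#\F^\ell>0 .
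\]
\end{corollary}

\begin{proof}
Put $M=\#\F^\ell/C$, and allow $\lfloor Ma_k^\tau/\|a\|_{\ell^\tau}^\tau\rfloor$ elements for mode $k$. Since $2-2s\tau=\tau$, the resulting family satisfies $\#\F\le M$ and $E(\F)\le\|a\|_{\ell^\tau}M^{-s}$. Now apply \eqref{eq:opt}.
\end{proof}

\section{Conclusions and outlook}
\label{sec:concl}

We have given an adaptive multiharmonic finite element method of the kind proposed in \cite{LRW15,LRW16}. It applies to the nonlinear eddy current problem and to the linear optimal control problem, with or without an air region. It converges linearly for every marking parameter and is instance optimal for small ones, uniformly in the frequency, the magnitude of the conductivity and the cost parameter.

Several questions remain. We assume exact Galerkin solves, prove no bound on the work for the local problems or on the number of inactive modes to be inspected, and report no computations. The threshold $\theta_*$ is not explicit. For rate optimality of the standard adaptive method, such a threshold was recently removed in \cite{DS}, and we do not know whether this is possible here. The comparison class consists of shape-regular bisection meshes, whereas very thin skin layers favor anisotropic ones. Control constraints and optimal control of the nonlinear equation are not covered.

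\end{document}
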